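\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{[\![#1]\!]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for\\ Sporadic Gradient Tracking over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sporadic Gradient Tracking (\texttt{Spod-GT}) trains a model over a directed network whose clients and links are active only at random iterations. The main theorem of Zehtabi, Han, Hosseinalipour and Brinton states that, for non-convex losses, it approaches stationarity at rate $\mathcal O(1/K)$ up to a noise floor. We give a short, self-contained proof that covers every learning rate, probability and batch size the theorem admits. The proof bounds the consensus and tracking errors by the size of the update directions, and then cancels that size against a negative term in the descent inequality. No coupled system of recursions has to be solved. We also show that the constant multiplying the initial disagreement of the models must in general depend on the learning rate, and we determine the order of this dependence.
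\end{abstract}

\section{Introduction}

In decentralized federated learning, clients minimize the average of their losses by exchanging messages with their neighbors. Gradient tracking (GT) makes this possible even when the local datasets differ and the links work in one direction only. \citet{zehtabi2026}, cited below as ZHHB, introduced \texttt{Spod-GT}, a GT method in which each client computes a gradient with its own probability and each link is used with its own probability.

Their Theorem~4.10 bounds the average squared gradient norm for non-convex losses. Its proof derives coupled one-step recursions for two consensus errors, bounds the spectral radius of the resulting matrix, and substitutes the unrolled system into a recursion for the loss. This takes nine lemmas and two propositions, which leads to the question we address:
\begin{itemize}[leftmargin=*]
\item[] \textit{Can the convergence of \texttt{Spod-GT} be proved directly, without giving up any of the admissible parameter range?}
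\end{itemize}

\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove an explicit convergence bound from three elementary lemmas (Theorem~\ref{thm:main}). The main device is an inner product in which the descent inequality contains the negative squared norm of all the clients' update directions.

\item We check that the constraints of ZHHB imply ours (Proposition~\ref{prop:constraints}), which gives their theorem (Corollary~\ref{cor:zhhb}). Only one of their four upper bounds on the learning rate is needed.

\item We correct one constant hidden in their $\mathcal O(\cdot)$ notation. With random links and unequal initial models, our coefficient of the initial disagreement has order $1/\eta$, where $\eta$ is the largest learning rate. The coefficient in the appendix of ZHHB stays bounded as $\eta\to0$. A two-client example shows that order $1/\eta$ is necessary (Proposition~\ref{prop:lower}).
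\end{itemize}

\section{Related Work}

The original proof is the only earlier one that we know for this theorem. Table~\ref{tab:comparison} compares it with ours.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\begin{tabular}{lcccc}
\toprule
Proof & Lemmas & Coupled recursions & Learning-rate bounds & Link thresholds\\
\midrule
\citet{zehtabi2026} & 9 & yes & 4 & 3\\
This paper & 3 & no & 1 & 2\\
\bottomrule
\end{tabular}
\end{table}

\textbf{GT over Directed Graphs.} \texttt{Spod-GT} extends the AB/Push-Pull method \citep{xin2018,pu2021}. Recent non-convex analyses of that method treat static graphs \citep{liang2025}, periodic graphs \citep{wang2026} and time-varying graphs \citep{ma2026}. The first two obtain noise terms that vanish with the learning rate. They assume deterministic mixing, a common learning rate and unbiased gradients, so they do not apply here. Our two consensus norms and the graph quantities come from \citet{nedic2025}. We reprove the contraction bound used there by the same path argument, which goes back to \citet{diaconis1991}. Splitting a sporadic matrix into its mean and a fluctuation follows ZHHB.

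\textbf{Norms of Trajectories.} Estimating whole error sequences is an established technique for GT. \citet{xu2015,xu2018} sum squared errors over time to handle uncoordinated learning rates and random networks, and \citet{nedic2017} use a small-gain argument. Keeping a negative squared norm in the descent inequality is also familiar \citep{xin2021,li2021}. We adapt it to directed mixing and unequal learning rates through the choice of inner product.

\textbf{Inexact Gradients.} We treat sampling and skipped computations as one error with an absolute part and a relative part, as in the biased SGD model of \citet{ajalloeian2020}. Our use of smoothness up to an additive error is in the spirit of \citet{devolder2014}.

\section{Methodology}

\subsection{Problem Formulation}

There are $m\ge2$ clients on a directed graph $\mathcal G$. Client $i$ has a finite dataset $\mathcal D_i$ with empirical loss $F_i:\mathbb R^n\to\mathbb R$. The global loss $F=\frac1m\sum_iF_i$ has a finite infimum $F^\star$. Points and gradients are row vectors, and $x_i$ denotes row $i$ of a matrix $X$. We put $f=mF$ and let $\Phi(x)\in\mathbb R^{m\times n}$ have rows $\nabla F_i(x)$, so that $\one^T\Phi(x)=\nabla f(x)$.

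\subsection{Sporadic Gradient Tracking}

Fix a row-stochastic matrix $A=[a_{ij}]$, a column-stochastic matrix $B=[b_{ij}]$ and learning rates $\eta_i>0$. Write $\Lambda=\operatorname{diag}(\eta_i)$ and $\eta=\max_i\eta_i$. Each iteration $k$ draws fresh indicators $v_i,\hat v_{ij}\in\{0,1\}$ and mini-batches $\mathcal B_i\subseteq\mathcal D_i$ of fixed sizes.

The matrices $A_k$ and $B_k$ have off-diagonal entries $a_{ij}\hat v_{ij}$ and $b_{ij}\hat v_{ij}$. Their diagonals are set so that $A_k\one=\one$ and $\one^TB_k=\one^T$. Let $\tilde\nabla_i(x)$ be the mini-batch gradient of client $i$, let $H(X)$ have rows $v_i\tilde\nabla_i(x_i)$, and let $H_k=H(X_k)$ use the draws of iteration $k$. Starting from any $X_0$ and from $Y_0=H_0$, the method is
\begin{equation}\label{eq:alg}
T_k=B_kY_k,\qquad X_{k+1}=A_kX_k-\Lambda T_k,\qquad Y_{k+1}=T_k+H_{k+1}-H_k .
\end{equation}
The rows of $T_k$ are the \emph{update directions}. We take $X_0$ deterministic, since a random start is handled by conditioning. Each iterate then takes finitely many values, so all moments below are finite.

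\section{Convergence Analysis}

Sec.~\ref{sec:assumptions} recalls the assumptions of ZHHB and Sec.~\ref{sec:definitions} fixes the norms and constants. Sec.~\ref{sec:constraints} states the parameter constraints and Sec.~\ref{sec:main} the theorem. The lemmas and proofs are in the appendices.

\subsection{Assumptions and Immediate Implications}\label{sec:assumptions}

\begin{assumption}[Smoothness]\label{as:first}
Each $\nabla F_i$ is $L_i$-Lipschitz. We write $\bar L=\frac1m\sum_iL_i$.
\end{assumption}

\begin{assumption}[Gradient Estimation]
With $s_i=1/|\mathcal B_i|-1/|\mathcal D_i|$, we have $\E\tilde\nabla_i(x)=\nabla F_i(x)$ and $\E\|\tilde\nabla_i(x)-\nabla F_i(x)\|^2\le s_i(\sigma_{0,i}^2+\sigma_{1,i}^2\|\nabla F(x)\|^2)$ for all $x$.
\end{assumption}

\begin{assumption}[Gradient Diversity]
$\|\nabla F_i(x)\|^2\le\delta_{0,i}^2+\delta_{1,i}^2\|\nabla F(x)\|^2$ for all $x$.
\end{assumption}

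\begin{assumption}[Independent Activations]
All indicators and mini-batches are independent, with $\E v_i=p_i>0$ and $\E\hat v_{ij}=\hat p_{ij}>0$.
\end{assumption}

\begin{assumption}[Connectivity]\label{as:last}
The graph $\mathcal G$ is strongly connected and has all self-loops. The support of each of $A$ and $B$ is the edge set of $\mathcal G$, in either orientation.
\end{assumption}

These assumptions are in force throughout. The means $\hat A=\E A_k$ and $\hat B=\E B_k$ are irreducible, so there are positive probability vectors $\phi,\pi$ with $\phi^T\hat A=\phi^T$ and $\hat B\pi=\pi$. The pair $(A_k,B_k)$ is independent of $(X_k,Y_k)$. Induction in Eq.~\eqref{eq:alg} gives
\begin{equation}\label{eq:mass}
\one^TT_k=\one^TY_k=\one^TH_k .
\end{equation}

\subsection{Definitions}\label{sec:definitions}

\begin{definition}[Weighted Norms]
For $m\times n$ matrices, let
\[
\|X\|_\phi^2=\sum_i\phi_i\|x_i\|^2,\qquad
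\|Y\|_*^2=\sum_i\frac{\|y_i\|^2}{\pi_i},\qquad
\langle Y,Y'\rangle_\circ=\sum_i\frac{\phi_i\eta_i}{\pi_i}\langle y_i,y_i'\rangle .
\]
Put $Q=I-\pi\one^T$, $\alpha=\sum_i\phi_i\pi_i\eta_i$ and $h=m\eta\phi_{\max}\pi_{\max}$.
\end{definition}

Expanding the squares gives the orthogonal decompositions
\begin{equation}\label{eq:pyth}
\|X\|_\phi^2=\|X-\one\phi^TX\|_\phi^2+\|\phi^TX\|^2,\qquad
\|Y\|_*^2=\|QY\|_*^2+\|\one^TY\|^2 .
\end{equation}
We have $\alpha\le\eta\pi_{\max}\le h$ and $\eta\phi_{\max}\le h$. Comparing weights, we get for any row vector $g$
\begin{equation}\label{eq:circ}
\begin{gathered}
\langle g,\phi^T\Lambda Y\rangle=\langle\pi g,Y\rangle_\circ,\qquad
\|\pi g\|_\circ^2=\alpha\|g\|^2,\\
\|\Lambda Y\|_\phi^2\le\eta\pi_{\max}\|Y\|_\circ^2,\qquad
\|Y\|_\circ^2\le h\|Y\|_*^2 .
\end{gathered}
\end{equation}

\begin{definition}[Average Model and Initial Errors]
As in ZHHB, let $\bar x_k=\phi^TX_k$, $\varsigma_1=\|X_0-\one\bar x_0\|_\phi^2$ and $\varsigma_2=\E\|QY_0\|_*^2$.
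\end{definition}

\begin{definition}[Constants]
Let $D$ be the diameter of $\mathcal G$. Let $U$ be its maximal edge utility, the largest number of paths that can share an edge when one shortest path is chosen for each ordered pair of distinct clients. Let $w_A=\min a_{ij}\hat p_{ij}$ and $w_B=\min b_{ij}\hat p_{ij}$, taken over the positive entries, diagonal included. Define
\begin{align*}
\theta_A&=\frac{\phi_{\min}w_A^2}{\phi_{\max}^2DU}, &
\nu_A&=4\max_{i\ne j}a_{ij}(1-\hat p_{ij}),\\
\theta_B&=\frac{\pi_{\min}w_B^2}{\pi_{\max}^2DU}, &
\nu_B&=2(m-1)\frac{\pi_{\max}}{\pi_{\min}}\max_{i\ne j}b_{ij}^2\hat p_{ij}(1-\hat p_{ij}),\\
\ell^2&=\max_i\frac{p_i(L_i^2+2s_i\sigma_{1,i}^2\bar L^2)}{\phi_i\pi_i}, &
\sigma^2&=\sum_i\frac{p_is_i\sigma_{0,i}^2+(1-p_i)\delta_{0,i}^2}{\pi_i}.
\end{align*}
\end{definition}

The $\theta$'s are mixing rates and the $\nu$'s measure the randomness of the links. The constant $\ell$ acts as a smoothness constant, and $\sigma$ as a noise level.

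\subsection{Parameter Constraints}\label{sec:constraints}

Let $\epsilon=\theta_B\sqrt{\alpha/(216h)}$. This is the relative error that the proof tolerates. Our constraints on the learning rates, the computations and the links are
\begin{gather}
288\,\eta\pi_{\max}h\,\ell^2\le\theta_A^2\theta_B^2,\tag{C1}\label{C1}\\
(1-p_i)\delta_{1,i}^2\le m\pi_i\epsilon^2,\qquad 2s_i\sigma_{1,i}^2\le3m\pi_i\epsilon^2\qquad\text{for all }i,\tag{C2}\label{C2}\\
\nu_A\le\theta_A^2,\qquad\nu_B\le\epsilon^2.\tag{C3}\label{C3}
\end{gather}
By the \emph{constraints of ZHHB} we mean those of their Propositions~4.8 and~4.9, which their Theorem~4.10 invokes. They include the lower bound on $\hat p_{ij}$ in Proposition~4.9, and the bound $\sum_i\eta_i\ge m\eta/\Gamma_3$ for a fixed $\Gamma_3>1$.

\begin{proposition}[Coverage of the Original Constraints]\label{prop:constraints}
The constraints of ZHHB imply \eqref{C1}--\eqref{C3}.
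\end{proposition}
\begin{proof}
See Appendix~\ref{app:constraints}, where the relevant constraints are written out.
\end{proof}

For uniform $\phi,\pi$ and full batches, \eqref{C1} reads $\eta\max_i\sqrt{p_i}L_i\le\theta_A\theta_B/\sqrt{288}$. Thus $\eta\bar L$ may be large when the $p_i$ are small, and the usual descent lemma alone would not cover the whole range. Lemma~\ref{lem:grad}(ii) deals with this.

\subsection{Main Theorem}\label{sec:main}

\begin{theorem}[Non-Convex Convergence]\label{thm:main}
Under Assumptions~\ref{as:first}--\ref{as:last} and \eqref{C1}--\eqref{C3}, for every $K\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1{K+1}\sum_{k=0}^K\E\|\nabla F(\bar x_k)\|^2
\le{}&\frac{8(F(\bar x_0)-F^\star)+36\bar L\nu_A\varsigma_1/\theta_A}{m\alpha(K+1)}\\
&+\frac{1248\,h}{m^2\alpha\theta_B^2}
\left(\frac{\ell^2\varsigma_1/\theta_A+\theta_B\varsigma_2}{K+1}+\sigma^2\right).
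\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The proof rests on one identity. With $g_k=\nabla f(\bar x_k)$, the first-order decrease of $f$ at step $k$ is, in expectation,
\begin{equation}\label{eq:polar}
\langle g_k,\phi^T\Lambda T_k\rangle
=\tfrac12\left(\alpha\|g_k\|^2+\|T_k\|_\circ^2-\|T_k-\pi g_k\|_\circ^2\right),
\end{equation}
where the equality follows from Eq.~\eqref{eq:circ}. The size of $T_k$ controls how far the models move. That movement controls how much the gradients change, which in turn controls the tracking error $T_k-\pi g_k$. After summation over $k$, the last term of Eq.~\eqref{eq:polar} is therefore at most a fraction of the first two, up to noise and initial errors.

\begin{corollary}[Theorem 4.10 of ZHHB]\label{cor:zhhb}
Let $\mathcal N=\frac1m\sum_i\big(p_is_i\sigma_{0,i}^2+(1-p_i)\delta_{0,i}^2\big)$. Under the constraints of ZHHB,
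\begin{equation}\label{eq:cor}
\frac1{K+1}\sum_{k=0}^K\E\|\nabla F(\bar x_k)\|^2
\le C\left(\frac{F(\bar x_0)-F^\star}{\eta(K+1)}
+\frac{(1+\nu_A/\eta)\,\varsigma_1}{K+1}+\frac{\varsigma_2}{K+1}+\mathcal N\right),
\end{equation}
where $C$ depends only on $A$, $B$, $\Gamma_3$ and the $\hat p_{ij}$, $L_i$, $\sigma_{1,i}$. In particular, the limit superior of the left side as $K\to\infty$ is at most $C\mathcal N$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} applies by Proposition~\ref{prop:constraints}. In Eq.~\eqref{eq:main}, use $\alpha\ge m\eta\min_i(\phi_i\pi_i)/\Gamma_3$, $\sigma^2\le m\mathcal N/\pi_{\min}$ and $p_i,s_i\le1$.
\end{proof}

For fixed learning rates, the bound stated by ZHHB is
\[
\frac{F(\bar x_0)-F^\star}{\mathcal O(\eta(K+1))}+\frac{\varsigma_1}{\mathcal O(K+1)}+\frac{\varsigma_2}{\mathcal O(K+1)}+\mathcal O(\mathcal N)\,\eta^2+\mathcal O(\mathcal N).
\]
Eq.~\eqref{eq:cor} gives this bound, without the $\eta^2$ term. It also gives their Corollary~4.11: if $\eta=\Theta(K^{-1/2})$ and both $1-p_i$ and $s_i$ are $\mathcal O(K^{-1/2})$, the right side is $\mathcal O(K^{-1/2})$.

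The explicit formula in Appendix~H of ZHHB claims more, namely that the coefficient of $\varsigma_1$ stays bounded as $\eta\to0$. Eq.~\eqref{eq:cor} gives such a bound when the clients start from a common model ($\varsigma_1=0$) or the links are always active ($\nu_A=0$). In general the claim is false.

\begin{proposition}[Necessity of the Factor $\nu_A/\eta$]\label{prop:lower}
There is a two-client problem with $F(\bar x_0)=F^\star$, $\mathcal N=0$, $\varsigma_1=1$, $\varsigma_2=4$ and $\nu_A>0$ such that, for all small $\eta$, the constraints of ZHHB hold and
\[
\sum_{k=0}^\infty\E\|\nabla F(\bar x_k)\|^2\ge\frac{\nu_A}{16\eta}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A one-sided exchange moves $\bar x_k$ by an amount that does not shrink with $\eta$, and undoing the move takes about $1/\eta$ steps. This effect enters through the quadratic term of the descent inequality, which is missing from the constants in Lemma~C.3 of ZHHB.

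\section{Conclusion}

The convergence theorem for \texttt{Spod-GT} follows from two scalar recursions and the identity~\eqref{eq:polar}, over the whole parameter range of the original statement. The same argument gives the correct dependence of the initial disagreement term on the learning rate.

\appendix

\section{Intermediary Lemmas}

The first lemma concerns only the network, and the second only the gradients.

\begin{lemma}[Mixing]\label{lem:mix}
We have $\theta_A,\theta_B\le\frac12$, and hence $\epsilon\le\theta_B/\sqrt{216}<\frac1{29}$. Under \eqref{C3}, the following hold for fixed matrices $X,Y$ with $\phi^TX=0$.
\begin{enumerate}[label=(\roman*)]
\item $\E\|(A_k-\hat A)X\|_\phi^2\le\nu_A\|X\|_\phi^2$ and $\E\|A_kX\|_\phi^2\le(1-\theta_A)^2\|X\|_\phi^2$.
\item $\E\|QB_kY\|_*^2\le(1-\theta_B)^2\|QY\|_*^2+\epsilon^2\|\one^TY\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the mean matrices. For $\phi^TX=0$,
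\begin{align*}
\|X\|_\phi^2-\|\hat AX\|_\phi^2
&=\frac12\sum_{i,j,l}\phi_i\hat A_{ij}\hat A_{il}\|x_j-x_l\|^2
\ge\phi_{\min}w_A^2\sum_{a_{ij}>0}\|x_i-x_j\|^2\\
&\ge\frac{\phi_{\min}w_A^2}{DU}\sum_{j,l}\|x_j-x_l\|^2
\ge\theta_A\sum_{j,l}\phi_j\phi_l\|x_j-x_l\|^2=2\theta_A\|X\|_\phi^2 .
\end{align*}
The first inequality keeps the terms with $j=i$ or $l=i$. The second is Cauchy--Schwarz along a shortest path for each ordered pair. In particular $\theta_A\le\frac12$.

Reversing the edges changes neither $D$ nor $U$, so the same argument applies to $(\hat B^T,\pi)$. It gives $\theta_B\le\frac12$ and $\|\hat B^TZ\|_\pi^2\le(1-2\theta_B)\|Z\|_\pi^2$ whenever $\pi^TZ=0$. Take $Z=\operatorname{diag}(\pi)^{-1}\hat BQY$. Then $\pi^TZ=0$ and $\|\hat BQY\|_*^2=\|Z\|_\pi^2=\langle QY,\hat B^TZ\rangle\le\|QY\|_*\|\hat B^TZ\|_\pi$. Hence $\|\hat BQY\|_*^2\le(1-2\theta_B)\|QY\|_*^2$.

(i) Row $i$ of $(A_k-\hat A)X$ is $\sum_{j\ne i}a_{ij}(\hat v_{ij}-\hat p_{ij})(x_j-x_i)$. The links are independent, so
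\begin{align*}
\E\|(A_k-\hat A)X\|_\phi^2
&=\sum_{i\ne j}\phi_ia_{ij}^2\hat p_{ij}(1-\hat p_{ij})\|x_j-x_i\|^2\\
&\le\frac{\nu_A}2\sum_{i,j}\phi_i\hat A_{ij}\big(\|x_i\|^2+\|x_j\|^2\big)=\nu_A\|X\|_\phi^2 .
\end{align*}
Add the squared norm of the mean and use $1-2\theta_A+\nu_A\le(1-\theta_A)^2$.

(ii) We have $QB_kY=\hat BQY+(B_k-\hat B)Y$. An active link moves $b_{ij}y_j$ from row $j$ to row $i$, so
\[
\E\|(B_k-\hat B)Y\|_*^2
=\sum_{i\ne j}b_{ij}^2\hat p_{ij}(1-\hat p_{ij})\Big(\frac1{\pi_i}+\frac1{\pi_j}\Big)\|y_j\|^2
\le\nu_B\|Y\|_*^2 .
\]
Add the squared norm of the mean, and use Eq.~\eqref{eq:pyth} and $\nu_B\le\epsilon^2\le\theta_B^2$.
\end{proof}

\begin{lemma}[Gradient Errors]\label{lem:grad}
Under \eqref{C2}, the following hold for any fixed matrix $X$ and points $x,z$.
\begin{enumerate}[label=(\roman*)]
\item $\E\|H(X)-\Phi(x)\|_*^2\le\ell^2\|X-\one x\|_\phi^2+4\epsilon^2\|\nabla f(x)\|^2+\sigma^2$.
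\item $(1-\epsilon)\|\Phi(z)-\Phi(x)\|_*\le\ell\|z-x\|+2\epsilon\|\nabla f(x)\|+2\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conditioning on $v_i$ shows that row $i$ has second moment at most
\[
p_i\Big(L_i^2\|x_i-x\|^2+s_i\sigma_{0,i}^2+s_i\sigma_{1,i}^2\|\nabla F(x_i)\|^2\Big)
+(1-p_i)\Big(\delta_{0,i}^2+\delta_{1,i}^2\|\nabla F(x)\|^2\Big).
\]
Insert $\|\nabla F(x_i)\|^2\le2\bar L^2\|x_i-x\|^2+2\|\nabla F(x)\|^2$. By \eqref{C2}, the coefficient of $\|\nabla F(x)\|^2$ is then at most $4m\pi_i\epsilon^2$. Divide by $\pi_i$ and sum over $i$.

(ii) Let $P=\operatorname{diag}(p_i)$. Smoothness gives $\|P(\Phi(z)-\Phi(x))\|_*\le\ell\|z-x\|$, because $p_i^2L_i^2/\pi_i\le\ell^2\phi_i$. Gradient diversity and \eqref{C2} give $\|(I-P)\Phi(y)\|_*\le\sigma+\epsilon\|\nabla f(y)\|$ for every point $y$. Add these bounds for $y=x$ and $y=z$, and use $\|\nabla f(z)\|\le\|\nabla f(x)\|+\|\Phi(z)-\Phi(x)\|_*$, which follows from Eq.~\eqref{eq:pyth}.
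\end{proof}

\section{Main Lemma}

Fix $K$. For each of our norms, write $|V|=(\E\|V\|^2)^{1/2}$ for a random variable and $\tn{V}=(\sum_{k=0}^K|V_k|^2)^{1/2}$ for a sequence, keeping the subscript of the norm. Both satisfy the triangle inequality.

Suppose that $0<\theta\le1$ and that nonnegative numbers satisfy $\lambda_0\le c+\beta_0$ and $\lambda_k\le(1-\theta)\lambda_{k-1}+\beta_k$ for $k\ge1$. Then $\lambda_k\le(1-\theta)^kc+\sum_{r=0}^k(1-\theta)^r\beta_{k-r}$, and the triangle inequality gives
\begin{equation}\label{eq:sum}
\tn{\lambda}\le c/\sqrt\theta+\tn{\beta}/\theta .
\end{equation}

Recall that $g_k=\nabla f(\bar x_k)$. The step of the average model and the change of the gradients along it are
\[
d_k=\bar x_{k+1}-\bar x_k,\qquad
\omega_k=\max_{0\le s\le1}\|\Phi(\bar x_k+sd_k)-\Phi(\bar x_k)\|_* .
\]

\begin{lemma}[Errors in Terms of the Updates]\label{lem:track}
Assume \eqref{C2} and \eqref{C3}, and put
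\[
t=\tn{\Lambda T}_\phi,\quad
J=\sqrt{\frac{\nu_A\varsigma_1}{\theta_A}},\quad
u=\frac t{\theta_A}+\sqrt{\frac{\varsigma_1}{\theta_A}},\quad
R=\frac{29}{28}\Big(\ell u+2\epsilon\tn{g}+2\sigma\sqrt{K+1}\Big).
\]
Then
\[
\tn{d}\le2t+J,\qquad\tn{\omega}\le R,\qquad
\tn{T-\pi g}_*\le\frac{7R}{2\theta_B}+\sqrt{\frac{\varsigma_2}{\theta_B}} .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:mix} conditionally on $(X_k,Y_k)$, and Lemma~\ref{lem:grad} conditionally on $X_k$.

\emph{Models.} Let $\tilde X_k=X_k-\one\bar x_k$, so that $X_{k+1}-\one\bar x_k=A_k\tilde X_k-\Lambda T_k$. The centered part of this matrix is $\tilde X_{k+1}$, and its $\phi$-average is
\begin{equation}\label{eq:step}
d_k=\phi^T(A_k-\hat A)\tilde X_k-\phi^T\Lambda T_k .
\end{equation}
Eq.~\eqref{eq:pyth} and Lemma~\ref{lem:mix}(i) give $|\tilde X_{k+1}|_\phi\le(1-\theta_A)|\tilde X_k|_\phi+|\Lambda T_k|_\phi$. Hence $\tn{\tilde X}_\phi\le u$ by Eq.~\eqref{eq:sum}. Since $\sqrt{\nu_A}\le\theta_A\le\frac12$, Eq.~\eqref{eq:step} then gives $\tn{d}\le\sqrt{\nu_A}\,u+t\le2t+J\le u$.

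\emph{Gradients.} Let $N_k=H_k-\Phi(\bar x_k)$. Both $\tn{\tilde X}_\phi$ and $\tn{d}$ are at most $u$, and $\epsilon<\frac1{29}$. So Lemma~\ref{lem:grad} gives $\tn{N}_*\le R$ and $\tn{\omega}\le R$. Put $\Delta_0=0$ and $\Delta_k=H_k-H_{k-1}$ for $k\ge1$. Then $\|\Delta_k\|_*\le\|N_k\|_*+\|N_{k-1}\|_*+\omega_{k-1}$, so $\tn{\Delta}_*\le3R$.

\emph{Trackers.} With $T_{-1}=Y_0$ we have $Y_k=T_{k-1}+\Delta_k$. Also $\one^TY_k=g_k+\one^TN_k$ by Eq.~\eqref{eq:mass}. Lemma~\ref{lem:mix}(ii) and Eq.~\eqref{eq:pyth} give
\[
|QT_k|_*\le(1-\theta_B)\big(|QT_{k-1}|_*+|\Delta_k|_*\big)+\epsilon\big(|g_k|+|N_k|_*\big).
\]
Now $T_k-\pi g_k=QT_k+\pi\one^TN_k$ and $\|\pi\one^TN_k\|_*\le\|N_k\|_*$. By Eq.~\eqref{eq:sum},
\[
\tn{T-\pi g}_*\le\sqrt{\frac{\varsigma_2}{\theta_B}}
+\frac{3(1-\theta_B)R+\epsilon\tn{g}+\epsilon R}{\theta_B}+R .
\]
The claim follows from $\epsilon\le2\theta_B$ and $\epsilon\tn{g}\le R/2$.
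\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

We keep the notation of Lemma~\ref{lem:track}, and put $G=\sqrt\alpha\,\tn{g}$ and $\tau=\tn{T}_\circ$. By Eq.~\eqref{eq:circ}, $t\le\sqrt{\eta\pi_{\max}}\,\tau\le\sqrt h\,\tau$.

\emph{Descent.} Integrating $\nabla f$ along the step gives
\[
f(\bar x_{k+1})-f(\bar x_k)-\langle g_k,d_k\rangle
\le\min\Big\{\omega_k\|d_k\|,\ \tfrac12m\bar L\|d_k\|^2\Big\}.
\]
Take expectations and sum over $0\le k\le K$. By Cauchy--Schwarz and Lemma~\ref{lem:track}, the right side sums to at most
\[
\min\Big\{R(2t+J),\ \tfrac12m\bar L(2t+J)^2\Big\}\le3tR+\tfrac92m\bar LJ^2 ,
\]
where we use the first entry if $J\le t$ and the second otherwise. The first term of Eq.~\eqref{eq:step} has mean zero given $X_k$, so $\E\langle g_k,d_k\rangle=-\E\langle g_k,\phi^T\Lambda T_k\rangle$. Eqs.~\eqref{eq:polar} and~\eqref{eq:circ}, with $f\ge mF^\star$, now yield
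\begin{equation}\label{eq:descent}
G^2+\tau^2\le M+h\tn{T-\pi g}_*^2+6tR,\qquad
M=2m\big(F(\bar x_0)-F^\star\big)+9m\bar LJ^2 .
\end{equation}

\emph{Absorption.} Let $W=\frac{\sqrt h}{\theta_B}\big(R+\sqrt{\theta_B\varsigma_2}\big)$. Lemma~\ref{lem:track} gives $h\tn{T-\pi g}_*^2\le\frac{49}4W^2$. Since $\theta_B\le\frac12$, we also have $6tR\le3\tau W\le\frac12\tau^2+\frac92W^2$. Thus Eq.~\eqref{eq:descent} implies
\begin{equation}\label{eq:absorb}
G^2+\tfrac12\tau^2\le M+17W^2 .
\end{equation}
Expand $R$ in the definition of $W$. By \eqref{C1} and the definition of $\epsilon$,
\[
W\le\frac{29}{28}\Big(\frac\tau{\sqrt{288}}+\frac{2G}{\sqrt{216}}\Big)+Z\le\frac\tau{16}+\frac G7+Z,
\]
where $Z$ collects the initial errors and the noise:
\[
Z=\frac{\sqrt h}{\theta_B}\Big(\frac{29}{28}\,\ell\sqrt{\varsigma_1/\theta_A}+\sqrt{\theta_B\varsigma_2}+\frac{29}{14}\,\sigma\sqrt{K+1}\Big).
\]
By Cauchy--Schwarz,
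\[
17W^2\le17\Big(\frac1{49}+\frac1{128}+\frac1{64}\Big)\Big(G^2+\tfrac12\tau^2+64Z^2\Big)
\le\frac34\Big(G^2+\tfrac12\tau^2\Big)+48Z^2 .
\]
So Eq.~\eqref{eq:absorb} gives $G^2\le4M+192Z^2$. Cauchy--Schwarz also gives
\[
Z^2\le\frac{13h}{2\theta_B^2}\Big(\ell^2\varsigma_1/\theta_A+\theta_B\varsigma_2+(K+1)\sigma^2\Big).
\]
Since $G^2=m^2\alpha\sum_{k=0}^K\E\|\nabla F(\bar x_k)\|^2$, dividing by $m^2\alpha(K+1)$ proves Eq.~\eqref{eq:main}. \qed

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:constraints}}\label{app:constraints}

This is a comparison of constants. In our notation, the constraints of ZHHB include
\begin{gather}
128(m+1)\kappa_3\kappa_4\,\eta^2\le
\frac{(1-\tilde\rho_A)^2(1-\tilde\rho_B)^2}{(1+\tilde\rho_A)(1+\tilde\rho_B)},\tag{Z1}\label{Z1}\\
(1-p_i)\delta_{1,i}^2\le\frac{m\pi_i}{9\Gamma_1},\qquad
s_i\sigma_{1,i}^2\le\frac{m\pi_i}{6\Gamma_1},\qquad
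\sum_i\eta_i\ge\frac{m\eta}{\Gamma_3},\tag{Z2}\label{Z2}\\
1-\hat p_{\min}\le\frac{(a_{\min}\hat p_{\min})^{2m+2}}{16m^2(m-1)DUa_{\max}^2},\qquad
b_{ij}^2\hat p_{ij}(1-\hat p_{ij})\le\frac{m\,\pi_{\min}^2}{18(m-1)\kappa_2\Gamma_1\pi_{\max}}.\tag{Z3}\label{Z3}
\end{gather}
Here \eqref{Z1} is the first bound in their Proposition~4.8, with a nonnegative term dropped. The two parts of \eqref{Z3} are the inequalities that their thresholds $\hat p_{ij}\ge\hat r_A$ and $\hat p_{ij}\ge\hat r_B'$ are defined to ensure. The numbers $a_{\min},a_{\max}$ are the extreme positive entries of $A$. Their constants satisfy
\begin{gather*}
\kappa_2\ge3,\qquad
\kappa_3\ge\frac{\phi_{\max}\pi_{\max}^2}{\pi_{\min}},\qquad
\kappa_4=\max_i\frac{p_i(5L_i^2+2s_i\sigma_{1,i}^2\bar L^2)}{\phi_i}\ge\pi_{\min}\ell^2,\\
0<1-\tilde\rho_A\le\theta_A,\qquad
0<1-\tilde\rho_B\le\theta_B\frac{\pi_{\min}}{\pi_{\max}},\\
\Gamma_1=1+16\,\Gamma_2\Gamma_3\,\frac{m+1}m\,
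\frac{\max_i\phi_i\pi_i}{\min_i\phi_i\pi_i}\,
\frac{\tilde\rho_B(1+\tilde\rho_B)}{(1-\tilde\rho_B)(1-\rho_\Psi)},\qquad\Gamma_2>1 .
\end{gather*}
These relations are read off from the definitions, except that $\tilde\rho_A,\tilde\rho_B<1$ is forced by their upper bounds on $\eta>0$. The definition of $\Gamma_1$ presupposes $\rho_\Psi<1$, where $\rho_\Psi$ is the spectral radius of a nonnegative matrix with a diagonal entry at least $(1+\tilde\rho_B)/2$. Hence $0<1-\rho_\Psi\le(1-\tilde\rho_B)/2$. Finally, $\tilde\rho_A,\tilde\rho_B\ge\frac12$ by the first assertion of Lemma~\ref{lem:mix}.

\emph{Learning rates.} We have $\eta\pi_{\max}h\ell^2\le m\kappa_3\kappa_4\eta^2$. By \eqref{Z1}, this is at most $\theta_A^2\theta_B^2/(128\cdot\frac94)$, which is \eqref{C1}.

\emph{Computations.} We have $\max_i\phi_i\pi_i\ge\phi_{\max}\pi_{\min}$, and \eqref{Z2} gives $\Gamma_3/\min_i(\phi_i\pi_i)\ge m\eta/\alpha$. Therefore
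\[
\Gamma_1\ge\frac{24\,m\eta\,\phi_{\max}\pi_{\min}}{\alpha(1-\tilde\rho_B)^2}
\ge\frac{24h}{\alpha\theta_B^2}=\frac1{9\epsilon^2},
\]
and \eqref{Z2} implies \eqref{C2}.

\emph{Links.} The second part of \eqref{Z3} gives $\nu_B\le m\pi_{\min}/(9\kappa_2\Gamma_1)\le\epsilon^2$. In the first part, use $a_{\min}\hat p_{\min}\le w_A$ and $DU\le m^2(m-1)$ to get
\[
\nu_A\le4a_{\max}(1-\hat p_{\min})\le\frac{w_A^{2m+2}}{4a_{\max}(DU)^2}.
\]
Applying $\phi_j\ge\phi_i\hat A_{ij}$ along a shortest path gives $\phi_{\min}\ge w_A^D\phi_{\max}$. So $\theta_A\ge w_A^{D+2}/(DU)$, and
\[
\frac{\nu_A}{\theta_A^2}\le\frac{w_A^{2(m-1-D)}}{4a_{\max}} .
\]
If $D<m-1$, this is at most $1$ because $w_A^2\le a_{\max}$. If $D=m-1$, some shortest path in the support of $A$ visits every client. The row of its first client then has only two positive entries, so $a_{\max}\ge\frac12$ and the ratio is again at most $1$. This proves \eqref{C3}. \qed

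\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Take $n=1$, $F_1(x)=F_2(x)=x^2/2$, full batches and $p_i=1$. Let $a_{ij}=b_{ij}=\frac12$, $\hat p_{12}=\hat p_{21}=\hat p$, $\eta_1=\eta_2=\eta<1$ and $X_0=(1,-1)^T$. Then $\phi=\pi=(\frac12,\frac12)^T$, $\bar x_0=0$, $\mathcal N=0$, $\varsigma_1=1$, $\varsigma_2=4$ and $\nu_A=2(1-\hat p)$.

At $(\hat p,\eta)=(1,0)$, the constants of ZHHB are finite and continuous, with $\tilde\rho_A=\tilde\rho_B=\frac12$ and $\rho_\Psi=\frac34$. At that point all their learning-rate thresholds are positive and all their link thresholds are below $1$. So their constraints hold for some fixed $\hat p\in[\frac12,1)$ and all small $\eta$.

Here $H_k=X_k$, so Eq.~\eqref{eq:mass} gives $\bar x_{k+1}=\phi^TA_kX_k-\eta\bar x_k$. In particular $\bar x_1=(\hat v_{21}-\hat v_{12})/2$, and $\E\bar x_1^2=\hat p(1-\hat p)/2\ge\nu_A/8$. Moreover $\E[\bar x_{k+1}\mid X_k]=(1-\eta)\bar x_k$, so Jensen's inequality gives $\E\bar x_{k+1}^2\ge(1-\eta)^2\,\E\bar x_k^2$. Since $\nabla F(x)=x$,
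\[
\sum_{k=0}^\infty\E\|\nabla F(\bar x_k)\|^2\ge\frac{\nu_A}{8\eta(2-\eta)}\ge\frac{\nu_A}{16\eta},
\]
as claimed. \qed

\end{document}
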